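# Which Regression Models Suffice for Mediation Analysis with Unordered Mediators? A Stopping-Set Criterion and Balancing without Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional and exit indirect effects average an outcome regression over a product of conditional mediator distributions. Recent estimators try to avoid modeling these distributions by modeling regressions and weights instead. We determine when this can succeed.

We consider $k\ge2$ blocks of mediators, a bounded outcome, an unknown propensity score bounded away from 0 and 1, and a conditional mediator density that is bounded above and below on a known cube. Each set of blocks defines a partial regression, obtained by integrating those blocks out. Suppose that some partial regressions lie in known classes with finite sup-norm entropy integral. Uniform root-$n$ estimation is possible for every choice of such classes if and only if the outcome regression is modeled and every nonempty set of blocks meets some modeled set in exactly one block.

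When the criterion holds, a balancing estimator attains the nonparametric efficiency bound with no model or rate condition for any weight. When it fails, there are two-element classes for which no estimator is uniformly consistent. In particular, for $k\ge3$, correct models for every function in the efficient influence function do not suffice.

We also find the minimax exponent for exit effects under Hölder smoothness, in a randomized trial whose covariate density is bounded above and below but otherwise arbitrary. When neither one-block regression is assumed smoother than the outcome regression, their smoothness indices enter through their maximum rather than their sum.

## 1 Introduction

A treatment often acts through several mediators whose causal order is unknown. A common way to attribute part of its effect to one mediator is to shift the distribution of that mediator while holding the distribution of the others fixed. This construction appears in the interventional effects of VanderWeele et al. (2014) and Vansteelandt and Daniel (2017), and in the identification formula for the exit indirect effects of Xia and Chan (2022). The formulas integrate the outcome regression against a product of conditional mediator densities. For continuous mediators these densities are hard to estimate, and they appear in the denominators of influence function (IF)-based estimators (Benkeser and Ran, 2021; Xia and Chan, 2022).

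Liu and Ghassami (2024) propose to replace the densities by regressions and balancing weights. For one mediator they prove asymptotic normality under product-rate conditions. For several mediators they derive a bias formula and list four sets of nuisance functions, each of which ensures unbiasedness. That result uses a compatibility assumption under which certain working functions are exact conditional expectations under the true mediator law. No limit theorem is given for this case.

Other approaches also retain some access to the mediator law. Díaz et al. (2021) remove the density of one block and keep that of the other. The theory of Liu et al. (2024) takes a conditionally independent copy of one block as given.

This leaves a basic question open. If the mediator law is not modeled, which regressions and weights must be modeled in its place? Our contributions, all under the boundedness conditions of Section 2, are as follows.

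- We give a necessary and sufficient condition on the list of modeled regressions for uniform root-$n$ estimation over all classes with finite sup-norm entropy integral. It covers both an unrestricted propensity score and a randomized trial (Theorems 1 and 2).
- We construct a sequential balancing estimator whose weights are placed on synthetic mediator values. Under the condition for an unrestricted propensity score, it attains the nonparametric efficiency bound and yields finite-sample confidence intervals.
- We show that models for the mediator density ratios do not weaken the condition, and that the outcome regression can never be left unmodeled. With three or more blocks, modeling everything in the efficient IF is not enough (Corollary 1).
- We determine the minimax exponent of the exit effect in a randomized trial with Hölder regressions and rough densities, when the partial regressions are assumed no smoother than the outcome regression (Theorem 3).

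Our estimator builds on minimum-variance balancing (Zubizarreta, 2015). The closest positive result is that of Hirshberg and Wager (2021), who obtain efficiency for a linear functional of one regression without smoothness of the weights. Sequential balancing has been developed for nested functionals, where the variables are ordered (Chan et al., 2016; Viviano and Bradic, 2021; Kawato, 2025; Rutgers and Singh, 2026). A product of conditional marginals is not nested in the observed data, because the mediators of one subject are dependent.

Our impossibility result hides a latent variable in the fine structure of the covariate, as do Robins and Ritov (1997) and Shah and Peters (2020). The terms *peeling* and *stopping set* come from erasure decoding (Di et al., 2002). To our knowledge, their role in mediation analysis is new.

Section 2 describes the model, Section 3 treats $k$ blocks, and Section 4 treats exit effects. Proofs are in the Appendix.

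## 2 Model Description

### 2.1 Parameters of Interest

We observe $n$ independent copies of $O=(X,A,M,Y)$. Here $X\in[0,1]^d$ has an arbitrary law, $A\in\{0,1\}$, and $Y\in[-1,1]$. The mediators form $k\ge2$ blocks $M=(M_1,\dots,M_k)$, with $M_j\in[0,1]^{d_j}$. We write $[j]=\{1,\dots,j\}$.

**Assumption 1 (Positivity).** For a known $c\in(0,1)$ and all $a,m,x$,
$$p(a\mid x)\ge c/2,\qquad c\le p(m\mid a,x)\le 1/c .$$

Fix treatment levels $a_0,\dots,a_k$. Let
$$\mu(m,x)=E[Y\mid A=a_0,M=m,X=x],\qquad p_j(m_j\mid x)=p(m_j\mid a_j,x).$$
For $S\subseteq[k]$, define the *partial regression*
$$\eta_S(m_{-S},x)=\int\mu(m,x)\prod_{j\in S}p_j(m_j\mid x)\,dm_S .$$
Thus $\eta_\emptyset=\mu$. The parameter of interest is
$$\psi=\psi(a_0;a_1,\dots,a_k)=E[\eta_{[k]}(X)].$$

For $k=2$, let $M_1$ be one mediator and let $M_2$ collect the rest. Under the causal assumptions of Xia and Chan (2022), the exit indirect effect through $M_1$ equals
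$$\Delta=\psi(1;1,1)-\psi(1;0,1).$$
Our results concern these observed-data functionals and use no causal assumptions.

The weights in the reparametrization of Liu and Ghassami (2024), written for $k$ blocks, are the inverse propensity score and the ratios
$$\rho_j(m_j,x)=\frac{p(m_j\mid0,x)}{p(m_j\mid1,x)},\qquad \omega(m,x)=\frac{\prod_jp(m_j\mid a_0,x)}{p(m\mid a_0,x)}.$$

### 2.2 Nuisance Models

Let $\mathsf N(\epsilon,\mathcal F)$ denote the sup-norm covering number of a function class. Call $\mathcal F$ *small* if
$$\int_0^1\sqrt{\log\mathsf N(\epsilon,\mathcal F)}\,d\epsilon<\infty .$$
Finite sets are small. So are balls in a Gaussian reproducing kernel Hilbert space, and Hölder balls whose smoothness exceeds half the dimension. Convexity is not required.

Let $\mathcal S$ be a family of subsets of $[k]$, listing the regressions that are modeled. The model $\mathcal P$ consists of all laws that satisfy Assumption 1 and
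$$\eta_S\in\mathcal F_S\quad\text{for every }S\in\mathcal S,$$
where the $\mathcal F_S$ are known small classes.

We consider two designs.

- In the *observational design*, nothing more is assumed. We put $\mathcal S^+=\mathcal S$.
- In the *randomized design*, we also assume $p(a\mid x)=1/2$. We put $\mathcal S^+=\mathcal S\cup\{[k]\}$.

A nonempty set $U\subseteq[k]$ is a *stopping set* if $|S\cap U|\ne1$ for every $S\in\mathcal S^+$. Our criterion is
$$\emptyset\in\mathcal S,\quad\text{and there is no stopping set.}\tag{C}$$

## 3 General Case

### 3.1 Influence Function

Write $I_j=I(A=a_j)$, $\pi_j(x)=1/p(a_j\mid x)$, and $m_{>j}=(m_{j+1},\dots,m_k)$. Define
$$w_0=\pi_0(x)\frac{\prod_{l}p_l(m_l\mid x)}{p(m\mid a_0,x)},\qquad w_j=\pi_j(x)\prod_{l>j}p_l(m_l\mid x)\quad(1\le j\le k),$$
and $w_{k+1}=1$. All of these functions are bounded by $W=2c^{-k-2}$.

The functional $\psi$ is multilinear in $\mu$, $p_1,\dots,p_k$, and the law of $X$. Differentiating one factor at a time gives its efficient IF in the nonparametric model:
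$$\varphi=I_0w_0(Y-\mu)+\sum_{j=1}^kI_j\pi_j\{\eta_{[k]\setminus\{j\}}-\eta_{[k]}\}+\eta_{[k]}-\psi .\tag{1}$$
For two blocks, see Benkeser and Ran (2021) and Xia and Chan (2022).

### 3.2 Proposed Estimation Approach

#### 3.2.1 Peeling

The first step turns the modeled regressions into a nested sequence.

**Proposition 1.** *There is no stopping set if and only if the blocks can be renumbered so that, for each $j$, some $S_j\in\mathcal S^+$ satisfies $j\in S_j\subseteq[j]$.*

Assume (C), use this numbering, and put $\mu_j=\eta_{[j]}$, so that $\mu_0=\mu$. For every fixed $m_{>j}$,
$$E[\mu_{j-1}(M_j,m_{>j},X)\mid A=a_j,X]=\mu_j(m_{>j},X).\tag{2}$$

The functions $\mu_j$ need not be among those modeled. The next result shows that they are nevertheless Lipschitz functions of the modeled ones. Let $k'=k$ in the observational design and $k'=k-1$ in the randomized design.

**Proposition 2.** *Assume (C). If two laws satisfy $\|\eta_S-\eta'_S\|_\infty\le\epsilon$ for all $S\in\mathcal S$, then*
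$$\|\mu_j-\mu'_j\|_\infty\le2^{j+1}\epsilon\qquad(0\le j\le k').$$
*Consequently, $\{\mu_j(P):P\in\mathcal P\}$ is small for each such $j$.*

The mediator densities of the two laws need not be close.

For $j\le k'$, let $f_0=1,f_1,f_2,\dots$ enumerate the monomials in $(m_{>j},x)$, and define
$$\mathcal H_j=\{\mu_j(P):P\in\mathcal P\}\cup\{2^{-l}f_l:l\ge0\}.$$
This class is known, small, and bounded by 1. Balancing its first part controls the bias. Balancing its second part makes the weights consistent.

Put $\mathsf N(\epsilon)=\max_j\mathsf N(\epsilon,\mathcal H_j)$ and
$$J(\epsilon)=\int_0^\epsilon\sqrt{\log 2\mathsf N(u)}\,du,\qquad r_N=\inf_{0<\epsilon\le1}\big\{J(\epsilon)+N^{-1/8}\sqrt{\mathsf N(\epsilon)}\big\}.$$
Then $r_N\ge N^{-1/8}$ and $r_N\to0$.

#### 3.2.2 Balancing with Synthetic Mediators

Split the sample into $k+2$ folds of size $N=\lfloor n/(k+2)\rfloor$, labeled $0,\dots,k+1$. Let $E^j$ be the empirical mean on fold $j$.

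On the domain of $\mu_j$, define a source measure $\sigma_j$ and a target measure $\tau_j$ by
$$\sigma_0h=E^0[I_0h(M,X)],\qquad \sigma_jh=E^j\Big[I_j\int h(m_{>j},X)\,dm_{>j}\Big]\quad(1\le j\le k),$$
$$\tau_jh=E^{j+1}\Big[I_{j+1}\int h(M_{j+1},m_{>j+1},X)\,dm_{>j+1}\Big]\quad(0\le j<k),\qquad \tau_kh=E^{k+1}[h(X)].$$
An integral over no variables is evaluation.

The integrated coordinates are the synthetic mediators. Identity (2) holds at synthetic values of $m_{>j}$. It generally fails at the subject's own values, which are dependent on $M_j$.

**Estimating the weights.** Let $\kappa=2/c^3$ and $B_j=W(5\kappa)^{k+1-j}$. Start from $\hat w_{k'+1}=w_{k'+1}$, which is known in both designs. For $j=k',\dots,0$, define the imbalance
$$D_j(w)=\sup_{h\in\mathcal H_j}\big|\sigma_j(wh)-\tau_j(\hat w_{j+1}h)\big| .$$
Let $\hat w_j\in L^2(\sigma_j)$ minimize $\sigma_j(w^2)$ subject to
$$|w|\le B_j,\qquad D_j(w)\le\min_{|w'|\le B_j}D_j(w')+\sqrt{r_N/N}.\tag{3}$$
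The feasible set is nonempty, closed and convex, so the minimizer exists and is unique. The $(m_{>j},x)$-marginal of $\tau_{j-1}$ is $\sigma_j$, so $\hat w_j$ is defined wherever the next stage needs it.

**Estimating the parameter of interest.** Put
$$\tilde\psi=E^0[I_0\hat w_0(M,X)Y].$$
Let $\hat\psi$ be the average of $\tilde\psi$ over the $k+2$ cyclic relabelings of the folds.

### 3.3 Theoretical Analysis

#### 3.3.1 Root-$n$ Consistency and Asymptotic Normality

**Theorem 1.** *Suppose that (C) holds and the classes $\mathcal F_S$ are small.*

*(a) In either design, $\sup_{P\in\mathcal P}E|\hat\psi-\psi|\le Cn^{-1/2}$. The constant depends only on $c$, $k$ and the classes.*

*(b) In the observational design, at every $P\in\mathcal P$,*
$$\sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_p(1).$$
*In the randomized design, the same expansion holds with $\varphi+(I_k\pi_k-1)\eta_{[k]}$ in place of $\varphi$.*

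*(c) In the observational design, for every $P\in\mathcal P$ and $n\ge k+2$, with probability at least $1-\alpha$,*
$$|\tilde\psi-\psi|\le\sum_{j=0}^kD_j(\hat w_j)+\sqrt{\frac{2\log\{2(k+2)/\alpha\}}{N}}\Big\{1+\sum_{j=0}^k\sqrt{\sigma_j(\hat w_j^2)}\Big\}.$$
*The right side is observable, and its mean is $O(n^{-1/2})$ uniformly over $\mathcal P$.*

No continuity is required of the mediator densities, of their dependence structure, or of an unknown propensity score.

#### 3.3.2 Necessity of the Criterion

**Theorem 2.** *In either design, suppose that (C) fails. There are classes $\mathcal F_S$ with at most two elements each, and a constant $c_0=c_0(c,k)>0$, such that for every $n$,*
$$\inf_{\hat\psi}\sup_{P\in\mathcal P}E|\hat\psi-\psi|\ge c_0 .$$
*This remains true if $X$ is known to be uniform and each of $\rho_1,\dots,\rho_k,\omega$ is restricted to a suitable known set of at most two functions. For $k=2$ it also holds for $\Delta$, with the regressions of both terms restricted in this way.*

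Theorems 1 and 2 leave no intermediate case. For a given list of modeled regressions, either all small classes permit uniform root-$n$ estimation, or some two-element classes rule out uniform consistency.

For $k\ge3$, every regression in (1) other than $\mu$ integrates out at least two blocks. Hence $[k]$ is a stopping set for that list. Since $w_0$ is determined by the propensity score, the $\rho_j$ and $\omega$, we obtain the following.

**Corollary 1.** *Let $k\ge3$. There is a model for a randomized trial, satisfying Assumption 1, in which every function in (1) is known up to two candidates and $\psi$ has no uniformly consistent estimator.*

For example, take $k=3$ and suppose $\mu$ is modeled. Models for $\eta_{\{1,2\}}$, $\eta_{\{1,3\}}$, $\eta_{\{2,3\}}$ and $\eta_{\{1,2,3\}}$ do not suffice. Models for $\eta_{\{1\}}$, $\eta_{\{1,2\}}$ and $\eta_{\{2,3\}}$ give efficiency, although $\eta_{\{1\}}$ does not appear in the IF.

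## 4 Exit Indirect Effects

### 4.1 Robustness Properties

Let $k=2$, and call a regression modeled if it is modeled for both terms of $\Delta$. Listing the three possible stopping sets and applying Theorems 1 and 2 gives the following.

**Corollary 2.** *Under Assumption 1, $\Delta$ is uniformly root-$n$ estimable for every choice of small classes if and only if $\mu$ is modeled together with*

*(i) at least two of $\eta_{\{1\}},\eta_{\{2\}},\eta_{\{1,2\}}$, in the observational design;*

*(ii) at least one of $\eta_{\{1\}},\eta_{\{2\}}$, in the randomized design.*

**Remark 1.** In their notation, the four sets of Liu and Ghassami (2024) are $\{\pi,\rho,\omega\}$, $\{\pi,\rho,\mu\}$, $\{\pi,\mu,\eta_1\}$ and $\{\mu,\rho,\omega,\eta_1\}$. Their $\pi$ is the inverse propensity score, and their $\eta_1$ is our $\eta_{\{2\}}$.

By Theorem 2, correct models for the first, second or fourth set do not guarantee uniform consistency for any estimator. The third set suffices in the randomized design. This does not contradict their unbiasedness result, which takes the listed functions to be exact and assumes compatibility. It shows that these hypotheses cannot in general be secured by fitting correct models.

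### 4.2 Minimax Rate under Smoothness

Let $\Sigma(s,L)$ be the Hölder ball of smoothness $s$ and radius $L>0$, and let $D=d+d_1+d_2$. Let $\mathcal Q$ consist of the laws in the randomized design that satisfy Assumption 1 and the following conditions.

- The covariate has a density with values in $[c,1/c]$.
- The outcome regression $\mu$ belongs to $\Sigma(\beta,L)$.
- For $j=1,2$, for both terms of $\Delta$, and for every $m_{3-j}$, the function $x\mapsto\eta_{\{j\}}(m_{3-j},x)$ belongs to $\Sigma(s_j,L)$.

**Theorem 3.** *Let $0<s_1,s_2\le\beta$, and put*
$$\varrho=\min\Big\{\frac\beta D,\ \frac{\max(s_1,s_2)}d\Big\},\qquad \mathcal R_n=\inf_{\hat\Delta}\sup_{P\in\mathcal Q}E|\hat\Delta-\Delta| .$$
*For every $\epsilon>0$ there are positive constants $c_\epsilon$ and $C$ such that, for all large $n$,*
$$c_\epsilon\big(n^{-1/2}+n^{-\varrho-\epsilon}\big)\le\mathcal R_n\le C\big\{n^{-1/2}+(\log^2n/n)^{\varrho}\big\}.$$
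*Thus root-$n$ estimation is possible if $\varrho>1/2$ and impossible if $\varrho<1/2$.*

For the average treatment effect, the root-$n$ threshold involves the sum of two smoothness indices (Robins et al., 2009). Here the rougher of the two regressions does not affect the exponent. If $s_1=s_2=0.4d$, the exponent is at most $0.4$, however smooth $\mu$ is.

The upper bound uses undersmoothed series regression on separate folds, in the spirit of Newey and Robins (2018). The lower bound uses moment matching (Wu and Yang, 2016; see Zeng et al., 2024, for causal functionals), and it relies on the roughness of the covariate density.

## 5 Conclusion

Under two-sided positivity, models for mediator densities can be replaced by small regression models exactly when the outcome regression is modeled and there is no stopping set. Balancing then gives root-$n$ estimation without a model for any weight. The required regressions cannot in general be read off the influence function.

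The results have several limits. The number of blocks is fixed, and the constants grow at least exponentially with it. The expansion in Theorem 1(b) is pointwise, whereas parts (a) and (c) are uniform. Program (3) is convex, but we give no running-time guarantee for general classes and report no numerical study. Theorem 3 leaves the boundary case $\varrho=1/2$ open.

## Appendix A: Auxiliary Results

Constants $C$ may change from line to line. They do not depend on $P$ or on the sample size.

We use three standard facts. The first two are in Ledoux and Talagrand (1991), and the third is in Fan (1953). Below, $E_N$ is the empirical mean of $N$ independent copies of $V$, and $\varepsilon_i$ are independent random signs.

**(F1) Symmetrization and contraction.** If $\Psi(v,\cdot)$ is 1-Lipschitz and vanishes at zero for each $v$, then
$$E\sup_g|(E_N-E)\Psi(V,g(V))|\le4E\sup_g|E_N\,\varepsilon g(V)|.$$

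**(F2) Dudley's bound.** Equip $\mathbb R^N$ with the norm $\|t\|_N^2=N^{-1}\sum_it_i^2$. If $T$ lies in the centered ball of radius $\epsilon$ and has covering numbers at most $\mathsf N(\cdot)$, then
$$E\sup_{t\in T}\Big|N^{-1}\sum_i\varepsilon_it_i\Big|\le CJ(\epsilon)/\sqrt N .$$

**(F3) Minimax theorem.** Let $\mathcal U$ be compact and convex and let $\mathcal C$ be convex. If $F(u,h)$ is affine in each argument and continuous in $u$, then $\min_u\sup_hF=\sup_h\min_uF$.

Fix a stage $j\le k'$. Write $\sigma=\sigma_j$ and $\tau=\tau_j$, and let $\bar\sigma,\bar\tau$ be their expectations. All four measures have mass at most 1.

Relative to the product of Lebesgue measure and the law of $X$, the density of $\bar\sigma$ is at least $c^2/2$ and that of $\bar\tau$ is at most $1/c$. Also, both $\bar\sigma(w_jh)$ and $\bar\tau(w_{j+1}h)$ equal $E\int h\prod_{l>j}p_l\,dm_{>j}$. Hence
$$\bar\tau\le\kappa\bar\sigma,\qquad\bar\sigma(w_jh)=\bar\tau(w_{j+1}h).\tag{4}$$

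Let $\mathcal C$ be the absolutely convex hull of $\mathcal H_j$. Replacing $\mathcal H_j$ by $\mathcal C$ does not change $D_j$.

**Lemma 1.** *For $\nu\in\{\sigma,\tau\}$ and any nonrandom $\Psi$ as in (F1),*
$$E\sup_{h\in\mathcal C}\big\{|(\nu-\bar\nu)\Psi(\cdot,h)|-N^{-1/8}\bar\sigma|h|\big\}\le Cr_N/\sqrt N .$$

*Proof.* Complete the observed coordinates of subject $i$ to a point $V_i$ by drawing the synthetic coordinates uniformly and independently. Let $\iota_i$ be the treatment indicator in $\nu$, or 1 if there is none. Then $\nu f$ is the conditional mean of $E_N\,\iota f(V)$ given the data.

By Jensen's inequality and (F1), for any $\mathcal C'\subseteq\mathcal C$,
$$E\sup_{\mathcal C'}|(\nu-\bar\nu)\Psi(\cdot,h)|\le4\mathfrak R(\mathcal C'),\qquad\mathfrak R(\mathcal C')=E\sup_{\mathcal C'}|E_N\,\varepsilon\iota h(V)|.$$
By (F2), $\mathfrak R(\mathcal C)=\mathfrak R(\mathcal H_j)\le C/\sqrt N$. We now take $\mathcal C'=\{h\in\mathcal C:\bar\sigma|h|\le N^{-1/4}\}$ and treat it and its complement separately.

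*Functions outside $\mathcal C'$.* Let $\Gamma=\sup_{\mathcal C}|(\nu-\bar\nu)\Psi(\cdot,h)|$. Changing one observation changes $\Gamma$ by at most $2/N$, so the Efron–Stein inequality gives $E\Gamma^2\le C/N$. Outside $\mathcal C'$, the expression in braces is at most $\Gamma-N^{-3/8}\le N^{3/8}\Gamma^2$. The mean of this bound is at most $CN^{-5/8}\le Cr_N/\sqrt N$.

*Functions in $\mathcal C'$.* We use the projection argument of Bousquet et al. (2002). Identify $h$ with the vector $(\iota_ih(V_i))_i$, and let $\Lambda=\sup_{\mathcal C'}\|h\|_N$. Since $h^2\le|h|$, (4) and (F1) give
$$E\Lambda^2\le\kappa N^{-1/4}+CN^{-1/2}.$$

Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the span of an $\epsilon$-net of $\mathcal H_j$ with at most $\mathsf N(\epsilon)$ elements. By Cauchy–Schwarz, the projected part contributes at most $E\Lambda\sqrt{\mathsf N(\epsilon)/N}$ to $\mathfrak R(\mathcal C')$.

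The residuals lie in the absolutely convex hull of $(1-\Pi)\mathcal H_j$. The set $(1-\Pi)\mathcal H_j$ has radius at most $\epsilon$ and covering numbers at most $\mathsf N(\cdot)$. By (F2), the residuals contribute at most $CJ(\epsilon)/\sqrt N$. Minimizing over $\epsilon$ gives $\mathfrak R(\mathcal C')\le Cr_N/\sqrt N$. ∎

The next lemma shows that an error in the preceding weights can be absorbed by a correction of about the same $L^1$ size, without increasing the imbalance. This is why no rate for the weights is needed.

**Lemma 2.** *For $N$ larger than a constant, there are a random variable $\Xi\ge0$ with $E\Xi\le Cr_N/\sqrt N$ and a data-dependent function $u$ such that*
$$|w_j+u|\le B_j,\qquad D_j(w_j+u)\le\Xi,\qquad\sigma|u|\le\tau|\hat w_{j+1}-w_{j+1}|+CN^{-1/8}.$$

*Proof.* Put $e_N=N^{-1/8}$ and $v=\hat w_{j+1}-w_{j+1}$, so that $|v|\le2B_{j+1}$. Let $\Xi_0\ge0$ be the largest of the suprema in Lemma 1, over both measures and the three maps $y\mapsto y_+$, $y\mapsto w_jy/W$ and $y\mapsto w_{j+1}y/W$.

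Fix $h\in\mathcal C$ and $q\in[0,1]$, and let $g=(|h|-q)_+$. Since $1\in\mathcal H_j$, both functions $(\pm h-q)/2$ lie in $\mathcal C$. The function $g$ is twice the sum of their positive parts. Therefore
$$|(\nu-\bar\nu)g|\le4\Xi_0+2e_N(\bar\sigma|h|+q),\qquad\nu\in\{\sigma,\tau\}.\tag{5}$$
Apply (5) with threshold zero, and then use $|h|\le g+q$. For $e_N\le1/4$, this gives
$$\bar\sigma|h|\le2\sigma|h|+8\Xi_0\le2\sigma g+2q+8\Xi_0.\tag{6}$$

Define $\ell(h)=\tau(\hat w_{j+1}h)-\sigma(w_jh)$. By the identity in (4),
$$\begin{aligned}\ell(h)&=\tau(vh)+(\tau-\bar\tau)(w_{j+1}h)-(\sigma-\bar\sigma)(w_jh)\\&\le q\,\tau|v|+2B_{j+1}\tau g+2W(\Xi_0+e_N\bar\sigma|h|).\end{aligned}$$
By the inequality in (4) and by (5),
$$\tau g\le\kappa\,\sigma g+(1+\kappa)\{4\Xi_0+2e_N(\bar\sigma|h|+q)\}.$$
Substituting this and (6) yields, for large $N$,
$$\ell(h)\le C\Xi_0+eq+b\,\sigma(|h|-q)_+,\qquad e=\tau|v|+Ce_N,\quad b=4\kappa B_{j+1}.\tag{7}$$

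Let $\mathcal U=\{u:|u|\le b,\ \sigma|u|\le e\}$. This set is convex and weakly compact in $L^2(\sigma)$. We claim that for each $h$ there are $u\in\mathcal U$ and $q\in[0,1]$ with
$$\sigma(uh)=eq+b\,\sigma(|h|-q)_+ .$$
If $b\sigma(1)\le e$, take $q=0$ and $u=b\operatorname{sign}h$. Otherwise choose $q$ with $\sigma(|h|>q)\le e/b\le\sigma(|h|\ge q)$. Set $u=b\operatorname{sign}h$ on $\{|h|>q\}$, and spend the rest of the budget $e$ on $\{|h|=q\}$ with the same sign. This proves the claim.

By (7), $\sup_h\min_u\{\ell(h)-\sigma(uh)\}\le C\Xi_0$. By (F3), a single $u\in\mathcal U$ achieves this bound for all $h\in\mathcal C$. Since $\mathcal C$ is symmetric, $D_j(w_j+u)\le\Xi:=C\Xi_0$. Finally, $|w_j+u|\le W+4\kappa B_{j+1}\le B_j$. ∎

## Appendix B: Proofs

### Proof of Proposition 1

Suppose such a numbering exists. If $j$ is the smallest element of a nonempty set $U$, then $S_j\cap U=\{j\}$, so $U$ is not a stopping set.

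Conversely, number the blocks one at a time. The set $U$ of blocks not yet numbered is not a stopping set, so some $S\in\mathcal S^+$ meets it in exactly one block. Give that block the next number $j$, and put $S_j=S$. ∎

### Proof of Proposition 2

Fix $x$. Let $T_l$ and $T'_l$ integrate out $m_l$ under the two laws, and write $T_S=\prod_{l\in S}T_l$. These operators are sup-norm contractions, and operators with different indices commute.

A *hybrid of length $j$* is a product $H_j\cdots H_1$ with each $H_l\in\{T_l,T'_l\}$. Let $\delta_j$ be the maximum of $\|H\mu-T_{[j]}\mu\|_\infty$ over such hybrids $H$, with $\delta_0=0$.

Let $1\le j\le k'$. Then $S=S_j$ belongs to $\mathcal S$, so
$$\|T_S\mu-T'_S\mu\|_\infty\le\|\eta_S-\eta'_S\|_\infty+\|\mu-\mu'\|_\infty\le2\epsilon .$$
Since $j\in S\subseteq[j]$, we can write $T_{[j]\setminus S}T'_S=T'_jH^*$ for a hybrid $H^*$ of length $j-1$. Applying $T_{[j]\setminus S}$ to the last display gives
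$$\|T_{[j]}\mu-T'_jH^*\mu\|_\infty\le2\epsilon .$$

Let $H$ be any hybrid of length $j-1$. Then $T_jH\mu$ is within $\delta_{j-1}$ of $T_{[j]}\mu$, and $T'_jH\mu$ is within $2\delta_{j-1}$ of $T'_jH^*\mu$. Hence $\delta_j\le2\delta_{j-1}+2\epsilon$, which gives $\delta_j\le(2^{j+1}-2)\epsilon$. Taking the hybrid $T'_{[j]}$ and replacing $\mu$ by $\mu'$ proves the inequality.

Now group the laws in $\mathcal P$ according to which $\epsilon$-ball of a cover contains each modeled regression. Within a group these regressions differ by at most $2\epsilon$. Therefore
$$\mathsf N\big(2^{j+2}\epsilon,\{\mu_j(P):P\in\mathcal P\}\big)\le\prod_{S\in\mathcal S}\mathsf N(\epsilon,\mathcal F_S),$$
and the class is small. ∎

### Proof of Theorem 1

*Error decomposition.* Define $R_0(w)=E^0[I_0w(Y-\mu)]$. For $1\le j\le k$, define
$$R_j(w)=E^j\Big[I_j\int w(m_{>j},X)\{\mu_{j-1}(M_j,m_{>j},X)-\mu_j(m_{>j},X)\}\,dm_{>j}\Big].$$
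Then
$$\tilde\psi=R_0(\hat w_0)+\sigma_0(\hat w_0\mu_0),\qquad\tau_{j-1}(\hat w_j\mu_{j-1})=R_j(\hat w_j)+\sigma_j(\hat w_j\mu_j).$$
Let $b_j=\sigma_j(\hat w_j\mu_j)-\tau_j(\hat w_{j+1}\mu_j)$. Telescoping gives
$$\tilde\psi-\psi=\sum_{j=0}^kR_j(\hat w_j)+R_*+\sum_{j=0}^{k'}b_j.\tag{8}$$
Here $R_*=E^{k+1}[\mu_k]-\psi$ in the observational design, and $R_*=E^k[I_k\pi_k\mu_k]-\psi$ in the randomized design. In both cases $R_*$ is a centered mean of bounded independent variables.

Since $\mu_j\in\mathcal H_j$, Lemma 2 and (3) give
$$|b_j|\le D_j(\hat w_j),\qquad ED_j(\hat w_j)\le(Cr_N+\sqrt{r_N})/\sqrt N=o(N^{-1/2}).\tag{9}$$

Condition on the folds with labels above $j$ and on the values of $(A,X)$ in fold $j$. For $j=0$, condition on the values of $M$ in fold 0 as well. This fixes $\hat w_j$. For any $w$ fixed by this conditioning, the summands of $R_j(w)$ are independent. They have mean zero by (2), or by the definition of $\mu$ when $j=0$. Hence
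$$E[R_j(w)^2\mid\cdot\,]\le4\sigma_j(w^2)/N.\tag{10}$$

*Part (a).* Combine (8), (9), (10) and $|\hat w_j|\le B_j$, and average over the relabelings. For $N$ below the constant in Lemma 2, use $|\hat\psi|\le B_0$.

*Part (b).* We show by downward induction that
$$\sigma_j\{(\hat w_j-w_j)^2\}=o_p(1).\tag{11}$$
The quantity $\tau_j|\hat w_{j+1}-w_{j+1}|$ is zero for $j=k'$. For $j<k'$ it equals $\sigma_{j+1}|\hat w_{j+1}-w_{j+1}|$, which is $o_p(1)$ by the induction hypothesis. So the function $u$ of Lemma 2 satisfies $\sigma_j|u|=o_p(1)$.

By Markov's inequality, $\Xi\le\sqrt{r_N/N}$ with probability tending to one. On that event $w_j+u$ is feasible in (3). Since $u$ is bounded,
$$\sigma_j(\hat w_j^2)\le\sigma_j(w_j^2)+o_p(1).\tag{12}$$

For $h\in\mathcal H_j$,
$$|\sigma_j\{(\hat w_j-w_j)h\}|\le D_j(\hat w_j)+D_j(w_j+u)+\sigma_j|u|=o_p(1).$$
By linearity, the left side is also $o_p(1)$ for each fixed polynomial. Polynomials are dense in $L^1(\bar\sigma_j)$, so we can choose a polynomial $f$ with $\bar\sigma_j|w_j-f|\le\epsilon$. Then
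$$|\sigma_j\{(\hat w_j-w_j)w_j\}|\le o_p(1)+2B_j\sigma_j|w_j-f| .$$
The last term has mean at most $2B_j\epsilon$. As $\epsilon$ is arbitrary, the left side is $o_p(1)$. Now (11) follows from (12) and the identity
$$(\hat w_j-w_j)^2=\hat w_j^2-w_j^2-2(\hat w_j-w_j)w_j .$$

By (10) and (11), $R_j(\hat w_j)=R_j(w_j)+o_p(N^{-1/2})$. For $j\ge1$, carrying out the integral gives
$$R_j(w_j)=E^j\big[I_j\pi_j\{\eta_{[k]\setminus\{j\}}-\eta_{[k]}\}\big].$$
Over the cyclic relabelings, each fold takes each label once. Averaging (8) and using (9) proves the expansion.

*Part (c).* Under the conditioning used for (10), each summand of $R_j(\hat w_j)$ lies in an interval of length $2I_j\int|\hat w_j|\,dm_{>j}$. For $j=0$ the length is $2I_0|\hat w_0|$. Hoeffding's and Jensen's inequalities give
$$P(|R_j(\hat w_j)|>t\mid\cdot\,)\le2\exp\{-Nt^2/(2\sigma_j(\hat w_j^2))\}.$$
Likewise $P(|R_*|>t)\le2e^{-Nt^2/2}$. Take a union bound over these $k+2$ terms and apply (8) and (9). ∎

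### Proof of Theorem 2

*Hiding a latent variable.* Let $\{Q_u\}$ be a finite family of laws of $(A,M,Y)$, and let $\bar Q$ be their average. Under $\bar P$, let $X$ be uniform and independent of $(A,M,Y)\sim\bar Q$.

Divide $[0,1]^d$ into $K$ cells of equal volume. Divide each cell into equal parts, one for each value of $u$. In each cell, assign the values of $u$ to the parts by an independent uniformly random bijection. Given the resulting function $u(\cdot)$, let $P_{u(\cdot)}$ have uniform $X$ and conditional law $Q_{u(X)}$.

If $X_1,\dots,X_n$ lie in distinct cells, the values $u(X_i)$ are independent and uniform given the covariates. So the total variation distance between $\bar P^n$ and the mixture of the $P_{u(\cdot)}^n$ is at most $n^2/K$.

We will choose families with three properties:

1. The modeled regressions, the $\rho_j$ and $\omega$ are the same under all $Q_u$.
2. The average of $\psi(Q_u)$ is zero.
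3. $\psi(\bar Q)\ne0$.

By property 1, each restricted function takes one value under all $P_{u(\cdot)}$ and one under $\bar P$. These values form the two-element classes. By property 2, $\psi(P_{u(\cdot)})=0$. Le Cam's argument then bounds the minimax risk below by
$$\tfrac12|\psi(\bar Q)|\,(1-n^2/K).$$
The classes do not depend on $K$, so we may let $K\to\infty$.

*Common form of the families.* Partition the cube of each block to define a bit $Z_j\in\{0,1\}$ and a finite label $L_j$ that are independent and uniform under Lebesgue measure. Under $Q_u$, take $Y\in\{-1,1\}$ and
$$p(m\mid a)=\prod_jg_{u,j}(L_j)\{1+t(2a-1)(2Z_j-1)\},\qquad E[Y\mid A,M]=\lambda\,G_u(L)\prod_jZ_j .$$
Unless stated otherwise, $g_{u,j}=1$ and $Q_u(A=1)=1/2$. Choose $t>0$ small enough for Assumption 1, and then $\lambda>0$ small enough that the regression is bounded by 1.

Under $Q_u$ and under $\bar Q$, the bits are independent of each other and of the labels given $A$. Hence
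$$\psi=\lambda\,\vartheta\prod_j\frac{1+t(2a_j-1)}2,\tag{13}$$
where $\vartheta$ is the same functional computed from the labels alone. Under every $Q_u$, we have $\omega=1$, and $\rho_j$ is a fixed function of $Z_j$. It remains to check the regressions and $\vartheta$.

*Case 1: $\emptyset\notin\mathcal S$.* Let $L_j\in\{-1,1\}$ and $\Phi=\prod_jL_j$. Let $u$ range over the vectors in $\{-1,1\}^k$ with $\prod_ju_j=1$. Put
$$g_{u,j}=1+tu_jL_j,\qquad G_u=\prod_j\frac{L_j}{g_{u,j}} .$$
Integrating out any block gives zero. So $\eta_S=0$ under $Q_u$ for every nonempty $S$.

Under $\bar Q$, the labels have density $1+t^k\Phi$, and the label part of the regression is $\Phi/(1+t^k\Phi)$. Since $k\ge2$, each label is marginally uniform. Thus
$$\vartheta(\bar Q)=\frac12\Big(\frac1{1+t^k}-\frac1{1-t^k}\Big)\ne0 .$$

*Case 2: there is a stopping set $U$ of size $r\ge2$.* Let $u\in[r]$. For $j\in U$, let $L_j\in[r]$ and
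$$g_{u,j}=1-t+tr\,I(L_j=u).$$
For $v\in[r]$, define $\chi_v(l)=\{I(l=v)-(1-t)/r\}/t$. Its mean under $g_{u,j}$ is $I(u=v)$, and its uniform mean is $1/r$. For every $u$, let $G_u$ be the permanent
$$G=\sum_{\varsigma}\prod_{j\in U}\chi_{\varsigma(j)}(L_j),$$
where the sum is over the bijections $\varsigma:U\to[r]$.

If $S\cap U=\emptyset$, then $\eta_S$ does not depend on $u$. If $S$ contains two blocks $i,j\in U$, each term acquires the factor $I(\varsigma(i)=u)I(\varsigma(j)=u)=0$, so $\eta_S=0$. These alternatives cover every modeled set, and the second covers $S=[k]$.

Under $\bar Q$, the outcome regression is unchanged and the labels are marginally uniform. Hence $\vartheta(\bar Q)=r!/r^r\ne0$.

*Case 3: there is a stopping set $\{i\}$.* This can occur only in the observational design, and no modeled set contains $i$. Let $u,L_i\in\{-1,1\}$ and
$$Q_u(A=a)=\frac{1+tu(2a-1)}2,\qquad g_{u,i}=1+tuL_i,\qquad G_u=L_i .$$
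The modeled regressions do not depend on $u$, and $\vartheta(Q_u)=tu$ averages to zero. Under $\bar Q$, the density of $L_i$ given $A=a$ is $1+t^2(2a-1)L_i$. Hence $\vartheta(\bar Q)=t^2(2a_i-1)\ne0$.

*The exit effect.* The families do not depend on the treatment levels, so $\Delta(P_{u(\cdot)})=0$. Let $\vartheta_1$ and $\vartheta_0$ be the values of $\vartheta(\bar Q)$ for $a_1=1$ and $a_1=0$. By (13),
$$\Delta(\bar P)=\tfrac14\lambda(1+t)\{(1+t)\vartheta_1-(1-t)\vartheta_0\}.$$
In every case $|\vartheta_1|=|\vartheta_0|\ne0$, so this is nonzero. ∎

### Proof of Theorem 3

**Upper bound.** We estimate each term $\psi$ of $\Delta$ separately. The argument allows any treatment levels, so we may assume $s_1\ge s_2$. Use three folds, labeled $0,1,2$, of size $N=\lfloor n/3\rfloor$, and put $\Lambda=\log^2N$.

Partition $[0,1]^d$ into $K\asymp N/\Lambda$ equal cubes. In each cube, consider least-squares polynomial regression of degree $\lceil s_1\rceil$ on the covariates of the fold-1 subjects with $I_1=1$. Let $\ell_l(x)$ be the weight that the fitted value at $x$ gives to subject $l$.

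Similarly, partition $[0,1]^D$ into $K'\asymp N/\Lambda$ equal cubes. Let $\hat\mu$ be the piecewise polynomial least-squares fit of degree $\lceil\beta\rceil$, using the fold-0 subjects with $I_0=1$. Define
$$\check\psi=\frac2N\sum_{i\in\text{fold }2}I_{2,i}\sum_l\ell_l(X_i)\,\hat\mu(M_{1,l},M_{2,i},X_l),$$
and truncate it to $[-1,1]$. If a fit is singular, return zero.

In rescaled coordinates, the Gram matrix of each cube, divided by $\Lambda$, has a mean whose eigenvalues are bounded below. Apply Bernstein's inequality to its entries and take a union bound. With probability at least $1-C/N$:

- every cube contains at most $C\Lambda$ subjects of the relevant folds;
- every least-squares weight is at most $C/\Lambda$ in absolute value.

This event depends only on $(A,X)$ in folds 1 and 2 and on $(A,M,X)$ in fold 0. We work on it and remove the errors in three steps.

*Step 1: outcome noise.* For a cube $Q=Q_m\times Q_x$ of the second partition, let $T_Q$ count the pairs $(i,l)$ in $\check\psi$ that share a covariate cube and have $(M_{1,l},M_{2,i},X_l)\in Q$.

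The set $Q_x$ meets at most $CK|Q_x|$ covariate cubes, each containing at most $C\Lambda^2$ pairs. Given the treatments and covariates, each pair falls in $Q$ with probability at most $|Q_m|/c^2$, and different covariate cubes contribute independently. So the conditional mean of $T_Q$ is at most $C\Lambda^2$, and that of $T_Q^2$ is at most $C\Lambda^4$.

The coefficient in $\check\psi$ of an outcome observed in $Q$ is at most $CT_Q/(N\Lambda^2)$ in absolute value. The outcome noise therefore has mean square at most $C/N$.

*Step 2: mediator noise.* The weights reproduce polynomials and have bounded absolute sums. Replacing the noiseless version of $\hat\mu$ by $\mu$ thus costs at most $C(K')^{-\beta/D}$.

Next replace $\mu(M_{1,l},M_{2,i},X_l)$ by $\eta_{\{1\}}(M_{2,i},X_l)$. Condition on fold 2 and on $(A,X)$ in fold 1. The change is then a sum over $l$ of independent centered terms, each bounded by $C/N$. Its mean square is at most $C/N$.

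*Step 3: covariate smoothing.* Polynomial reproduction gives
$$\Big|\sum_l\ell_l(X_i)\eta_{\{1\}}(M_{2,i},X_l)-\eta_{\{1\}}(M_{2,i},X_i)\Big|\le CK^{-s_1/d}.$$
What remains is the fold-2 mean of $2I_2\eta_{\{1\}}(M_2,X)$, a bounded variable with expectation $\psi$. This proves the upper bound.

**Lower bound.** We give two constructions, with $e=d$ and $e=D$. Fix an integer $R$. Partition $[0,1]^e$ into $K$ equal cubes, with an even number along each side, so that $n^{1+2/R}\le K\le Cn^{1+2/R}$.

Take a nonzero smooth function with compact support in $(0,1)$, integral zero, and absolute value at most 1. Let $b$ be the product of $e$ copies of it. On each cube we use a rescaled copy of $b$, also written $b$, and parameters $\zeta\in\{-1,1\}$ and $\xi\in[-t,t]$. Here $t>0$ is small enough for all density bounds. Define
$$F(\xi)=\int_{[0,1]^e}\frac{b^2}{1+\xi b}.$$
All even Taylor coefficients of $F$ are positive. Hence neither $F(\xi)$ nor $\xi F(\xi)$ is a polynomial.

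In both constructions, $Y\in\{-1,1\}$ has conditional mean $\mu$ among the treated and zero among the controls. The constant $c_1>0$ is sufficiently small.

*Construction A ($e=d$).* Let $\phi(m_j)$ be the cosine of $2\pi$ times the first coordinate of $m_j$. Given $A=a$, let $(M,X)$ have density
$$1+\xi b(x)+at\,b(x)\{\phi(m_1)+\zeta\phi(m_2)\}.$$
The covariate density is $1+\xi b$ in both arms. Put
$$\mu=\delta\phi(m_1)\phi(m_2),\qquad\delta=c_1K^{-\max(s_1,s_2)/d}.$$

Among the treated, the means of $\phi(M_1)$ and $\phi(M_2)$ given $X$ are $tb/\{2(1+\xi b)\}$ and $\zeta tb/\{2(1+\xi b)\}$. Among the controls they vanish. The one-block regressions therefore have $s_j$-Hölder norm in $x$ at most $C\delta K^{s_j/d}$, so the law lies in $\mathcal Q$. Its exit effect is
$$\Delta=\frac{\delta t^2}{4K}\sum_{\text{cubes}}\zeta F(\xi).$$

*Construction B ($e=D$).* Let $H$ be the half of $[0,1]^D$ on which the first coordinate of $m_1$ is below $1/2$. Among the controls, let the density of $(M,X)$ be $1-t$ on $H$ and $1+t$ elsewhere. Among the treated, let it be $1+\xi b$ on $H$ and 1 elsewhere. Put
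$$\mu=\frac{\delta\zeta b}{1+\xi b}\ \text{ on }H,\qquad\mu=0\ \text{ elsewhere},\qquad\delta=c_1K^{-\beta/D}.$$

Among the treated, each pair $(M_j,X)$ is uniform. The one-block regressions are thus integrals of $\mu$ against densities that do not depend on $x$. Since $s_j\le\beta$, the law lies in $\mathcal Q$. Using $\int b/(1+\xi b)=-\xi F(\xi)$,
$$\Delta=t\int\mu=-\frac{t\delta}K\sum_{\text{cubes in }H}\zeta\,\xi F(\xi).$$

*Moment matching.* Let $G(\xi)$ be $F(\xi)$ in Construction A and $-\xi F(\xi)$ in Construction B. By the Hahn–Banach and Riesz theorems, some signed measure on $[-t,t]$ annihilates the polynomials of degree at most $R$ and gives $G$ a positive integral. Its normalized positive and negative parts $\nu_1,\nu_{-1}$ are probability measures with the same first $R$ moments, and $\nu_1G>\nu_{-1}G$.

Define two priors, indexed by $\pm$, that are independent across cubes. Under each, $\zeta$ is a fair sign and $\xi\mid\zeta\sim\nu_{\pm\zeta}$. Then $\Delta$ has mean $\pm c_R\delta$ for some $c_R>0$, and variance $O(\delta^2/K)$.

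The probability of a cube does not depend on the parameters and is at most $2/K$. The density of one observation in a cube is affine in $\xi$. In Construction B this holds because
$$(1+\xi b)(1+y\mu)=1+\xi b+y\delta\zeta b .$$
Given $\zeta$, the likelihood of at most $R$ observations in a cube is therefore a polynomial in $\xi$ of degree at most $R$. Its mean is the same under both priors.

So the two mixtures agree unless some cube holds more than $R$ observations. This has probability at most
$$K(2n/K)^{R+1}\le2^{R+1}/n .$$
No test can therefore separate the priors asymptotically. By Chebyshev's inequality, $\Delta/\delta$ converges in probability to $\pm c_R$ under them. Hence $\mathcal R_n\ge c_R\delta/4$ for large $n$. Taking $R$ large and using both constructions gives the term $n^{-\varrho-\epsilon}$.

*The parametric term.* Use the densities of Construction B with $\xi=0$, and let $\mu$ be $\pm c_1n^{-1/2}$ times the first coordinate of $m_1$. The two values of $\Delta$ differ by $c_1tn^{-1/2}/2$. The Kullback–Leibler divergence between the two sample laws is at most $Cc_1^2$. Le Cam's two-point argument gives the term $n^{-1/2}$. ∎
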